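# Continuous quasi-best approximation by linear combinations of characteristic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every compact family of characteristic functions has approximatively compact $n$-fold spans in $L^p$, $1\le p<\infty$. We ask which of the standard families admit a *continuous* approximation operator whose error is at most a constant multiple of the best error. Balls and ellipsoids in dimension $d\ge2$ do, with a constant polynomial in $n$. Half-spaces, polytopes and convex sets admit no finite constant for any $n\ge2$. For half-spaces, adding an output bias restores a polynomial constant in every dimension. For every family containing arbitrarily small sets, the constant is at least $(n+1)^{1/p}$, and this is the exact value for step functions with $n$ free knots.

*MSC:* 41A65; 41A30; 54C65; 68T07

*Keywords:* Continuous selection; Quasi-best approximation; Characteristic functions; Heaviside networks; Symmetric difference metric

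## 1. Introduction

A network with one hidden layer of $n$ two-valued units computes a linear combination of $n$ characteristic functions from some family $G$. The set of such combinations is denoted $\operatorname{span}_n(G)$. Kainen, Kůrková and Vogt [6] proved that it is approximatively compact in $L^p$ whenever $G$ is compact. As far as existence of best approximations is concerned, half-spaces, balls, ellipsoids and polytopes are therefore interchangeable.

Existence does not give continuous dependence on the target. For Heaviside networks and $1<p<\infty$, best approximations cannot be chosen continuously, and allowing a fixed additive tolerance does not help [4,5]. This leaves open the tolerance customary in numerical analysis, namely a constant factor. For $M\subset L^p$, let $\Lambda(M)\in[1,\infty]$ be the infimum of the numbers $C\ge1$ for which there is a continuous map $\Phi:L^p\to M$ with

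$$\|f-\Phi(f)\|\le C\,\|f-M\|\qquad\text{for all } f\in L^p, \tag{1}$$

where $\|f-M\|$ is the distance from $f$ to $M$. Are the families above still interchangeable when one asks that $\Lambda$ be finite?

We show that they are not. The constant is finite for balls and ellipsoids in dimension at least two, and infinite for polytopes. For half-spaces, the answer depends on whether a constant may be added to the output.

Maps satisfying (1) are also called multiplicative $\varepsilon$-selections, with $C=1+\varepsilon$. Tsar'kov [11] gave general criteria for their existence with $\varepsilon$ arbitrarily small. The closest concrete results we know are those of Livshits on univariate splines in $C[0,1]$ and $L^p[0,1]$ [7,8]. We have not been able to compare constants with [8], and claim no novelty for the one-dimensional upper bound below. Continuous nonlinear methods have also been studied through widths [1], [3, Section 9.10]. There the benchmark is the worst error over a class, whereas (1) concerns each individual target. We know of no earlier finite bound in (1) for multivariate networks with free Heaviside or ball units.

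Section 2 fixes notation and Section 3 states the results. Section 4 constructs the continuous operators, Section 5 proves nonexistence, and Section 6 proves the universal lower bound. Section 7 discusses what remains open.

## 2. Background and notation

Throughout, $\Omega\subset\mathbb R^d$ is compact and convex with non-empty interior, $1\le p<\infty$, and $\|\cdot\|$ is the norm of $L^p=L^p(\Omega)$. We write $|A|$ for Lebesgue measure, $A^c=\Omega\setminus A$, $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The letter $c$ denotes positive constants depending only on $d$.

Sets differing by a null set are identified. A family of sets is identified with its family of characteristic functions. We consider the following families, each taken to include $\emptyset$:

- $\mathcal H$, the intersections of $\Omega$ with closed half-spaces;
- $\mathcal B$ and $\mathcal E$, the balls and the ellipsoids contained in $\Omega$;
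- $\mathcal P_k$, the polytopes in $\Omega$ with at most $k$ vertices;
- $\mathcal K$, the compact convex subsets of $\Omega$.

All are compact in $L^p$, by the Blaschke selection theorem (see [6, Section 5]). The set $\mathbb R+\operatorname{span}_n(\mathcal H)$ consists of the Heaviside networks with $n$ units and an output bias.

The first lemma isolates the mechanism behind the main theorem of [6].

**Lemma 1.** *Let $g_{jk}\to g_j$ in $L^p$, $j\in[n]$, where all these functions are characteristic functions. If $b_k+\sum_j a_{jk}g_{jk}\to h$ in $L^p$, then $b_k+\sum_j a_{jk}g_j\to h$ in $L^p$. In particular, $\operatorname{span}_n(G)$ and $\mathbb R+\operatorname{span}_n(G)$ are closed when $G$ is compact.*

**Proof.** The two sequences agree outside sets whose measures tend to zero, so the second converges to $h$ in measure. It lies in a fixed finite-dimensional space. Such a space is closed under convergence in measure, and on it this convergence is norm convergence. ∎

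The second lemma is a standard use of partitions of unity, as in Michael [9].

**Lemma 2.** *Let $M$ be closed, and let $\psi_i:L^p\setminus M\to L^p$ be a family of continuous maps. Suppose that the linear span $V(f)$ of the $\psi_i(f)$ satisfies $V(f)\subset M$ and $\|f-V(f)\|<C\|f-M\|$ for all $f\notin M$. Then $\Lambda(M)\le C$.*

**Proof.** Near each point outside $M$, some finite combination $\sum a_i\psi_i(f)$ with fixed coefficients is within $C\|f-M\|$ of $f$. Glue these combinations by a locally finite partition of unity. The result lies in $V(f)$ and satisfies (1). Extend it by the identity on $M$. Continuity at points of $M$ follows from (1). ∎

## 3. Main theorems and their consequences

**Theorem 1.** *For all $d\ge1$ and $n\ge1$,*
$$\Lambda\big(\mathbb R+\operatorname{span}_n(\mathcal H)\big)\le c\,n^{2+2/p}.$$
*If $d\ge2$ and $G$ is $\mathcal B$ or $\mathcal E$, then $\Lambda(\operatorname{span}_n(G))\le c\,n^{2+8/p}$.*

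**Theorem 2.** *Let $d\ge1$ and $n\ge2$. If $G$ is $\mathcal H$, $\mathcal K$, or $\mathcal P_k$ with $k\ge d+1$, then $\Lambda(\operatorname{span}_n(G))=\infty$.*

**Theorem 3.** *Let $G$ be any family of measurable subsets of $\Omega$ containing sets of arbitrarily small positive measure. If $M$ is $\operatorname{span}_n(G)$ or $\mathbb R+\operatorname{span}_n(G)$, then*
$$\Lambda(M)\ge(n+1)^{1/p}.$$
*Equality holds for $M=\mathbb R+\operatorname{span}_n(\mathcal H)$ when $d=1$.*

The restriction $d\ge2$ in Theorem 1 is necessary, since $\mathcal B=\mathcal E=\mathcal K$ on the line. Because $\Omega\in\mathcal H$, an output bias can be supplied by one more unit. This gives the following consequence.

**Corollary 1.** *Let $n\ge2$. The least $m$ for which some continuous $\Phi:L^p\to\operatorname{span}_m(\mathcal H)$ and some finite $C$ satisfy*
$$\|f-\Phi(f)\|\le C\|f-\operatorname{span}_n(\mathcal H)\|\qquad\text{for all } f$$
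*is $m=n+1$.*

## 4. Proof of Theorem 1

We treat two cases together.

**Case H.** Here $G=\mathcal H$, $N$ is the space of constants, $\nu=1$, and
$$\rho(A,B)=\min\{|A\Delta B|,\ |A\Delta B^c|\}.$$
Each set has the form $\Omega\cap\{w\ge0\}$ for a nonzero affine *defining polynomial* $w$, and $-w$ defines its complement. To *align* $B$ with $A$ is to replace it by its complement, if necessary, so that $|A\Delta B|=\rho(A,B)$.

**Case E.** Here $d\ge2$, $G$ is $\mathcal B$ or $\mathcal E$, $N=\{0\}$, $\nu=4$, and $\rho(A,B)=|A\Delta B|$. Each non-null set is $\{w\ge0\}$ for a quadratic defining polynomial with negative definite leading part. Alignment does nothing.

In both cases $\rho$ is a pseudometric for which $G$ is compact. Put $M=N+\operatorname{span}_n(G)$. We must show that $\Lambda(M)\le c\,n^{2+2\nu/p}$.

A partition of unity supplies several good networks for each target. We shall merge their sets continuously into at most $n$ sets, retaining approximately every set on which the networks approximately agree. A separation inequality then shows that what was discarded matters little.

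### 4.1. Averaging and separation

There are constants $c_0\ge1$ and $\theta\in(0,1/2)$, depending only on $d$, for which the next two lemmas hold.

**Lemma 3.** *Let $A,A_1,\dots,A_k\in G$, with $\rho(A,\emptyset)>0$ and $|A_j\Delta A|\le R\le\theta\rho(A,\emptyset)$ for all $j$. Then any convex combination $w$ of defining polynomials of the $A_j$ is nonzero and defines a set $B\in G$ with $|B\Delta A|\le c_0R$. The function $\chi_B$ depends continuously on $w$.*

**Proof.** Let $c_0$ be one more than the dimension of the space of polynomials of degree at most two, and require $\theta<1/c_0$. By Carathéodory's theorem, $w$ is a convex combination of at most $c_0$ of the polynomials. So $B$ lies between the intersection and the union of the corresponding sets, whence $|B\Delta A|\le c_0R<\rho(A,\emptyset)$.

In Case H this excludes $w=0$. In Case E it shows that $B$ is a non-null ball or ellipsoid, respectively, and $B\subset\bigcup A_j\subset\Omega$. Continuity follows from dominated convergence, since $\{w=0\}$ is null. ∎

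**Lemma 4.** *Let $h=b+\sum_{j=1}^m a_j\chi_{A_j}$ with $b\in N$ and $A_j\in G$. Let $I\subset[m]$ have $k\ge1$ elements. Suppose that $A\in G$ and $0<\ell\le\rho(A,\emptyset)$ satisfy*
$$|A_i\Delta A|\le\theta\rho(A,\emptyset)\quad(i\in I),\qquad \rho(A_i,A_j)\ge\ell\quad(i\in I,\ j\notin I).$$
*Then*
$$\Big|\sum_{i\in I}a_i\Big|\,\ell^{1/p}\le c\,k\,m^{(2\nu-1)/p}\,\|h\|. \tag{2}$$

**Proof.** In Case E we regard balls as ellipsoids, delete null sets from the sum, and extend $h$ by zero outside $\Omega$. The statement is then invariant under affine changes of variables in both cases.

We shall choose coordinates in which $\ell\le c$, together with a family of segments indexed by $y\in Y$, having the following properties. Here $w_j$ is a defining polynomial of $A_j$ whose coefficient vector has Euclidean norm one.

**(a)** For $i\in I$, each segment crosses the surface $\{w_i=0\}$ exactly once, at a position $u_i(y)$ at least $1/4$ from its ends. The jump of $\chi_{A_i}$ has the same sign for all $i\in I$.

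**(b)** Let $i\in I$, $j\notin I$ and $0<t\le1/4$. The proportion of $y\in Y$ for which $w_j$ has a zero on the segment within $t$ of $u_i(y)$ is at most $c(t/\ell)^{1/\nu}$.

*Coordinates in Case H.* Write points as $(y,s)\in\mathbb R^{d-1}\times\mathbb R$, with $A=\Omega\cap\{s\ge0\}$. Let $S=\{y:(y,0)\in\Omega\}$, and let $Y$ be the unit ball of $\mathbb R^{d-1}$ (a single point if $d=1$).

After a shear, a highest and a lowest point of $\Omega$ lie on one vertical line $y=y_0$, where $y_0\in S$. Rescale $s$ so that the smaller of their distances from $\{s=0\}$ is $2$. By convexity, $\Omega\supset\frac12(S+y_0)\times[-1,1]$. By John's theorem we may arrange that $Y\subset\frac12(S+y_0)\subset dY$, and then $S\subset3dY$. Joining a point of $\Omega$ to $(0,1)$ or $(0,-1)$ on the opposite side gives
$$|y|\le3d(1+|s|)\qquad\text{for }(y,s)\in\Omega. \tag{3}$$
One of $A,A^c$ has height $2$, so $\ell\le\rho(A,\emptyset)\le c$.

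Use the segments $\{y\}\times[-1,1]$, $y\in Y$, and write $\|u\|_Y=\sup_Y|u|$. Put $\varepsilon_0=1/(12d)$. Let $u,u'$ be affine with $\|u\|_Y,\|u'\|_Y\le\varepsilon_0$. A point of $\Omega$ between their graphs has $|s|\le\varepsilon_0(1+|y|)$, so $|y|\le5d$ by (3). Hence
$$\big|\Omega\cap(\{s\ge u\}\Delta\{s\ge u'\})\big|\le c\|u-u'\|_Y. \tag{4}$$

On the unit sphere of affine polynomials $w$, the measure of $\{w\ge0\}\Delta\{s\ge0\}$ inside $Y\times[-1,1]$ is continuous and vanishes only at $w=s$. Thus, if $\theta$ is small, each $A_i$ with $i\in I$ is $\Omega\cap\{s\ge u_i(y)\}$ with $u_i$ affine and $\|u_i\|_Y\le\varepsilon_0/2$. This proves (a).

For (b), write $w_j=\lambda(s-u_i(y))+q(y)$, where $q$ is affine and $|\lambda|\le1$. If $\|q\|_Y$ is below a suitable constant, then $|\lambda|\ge1/2$ and $\|q/\lambda\|_Y\le\varepsilon_0/2$, so (4) gives $\ell\le\rho(A_i,A_j)\le c\|q\|_Y$. Since $\ell\le c$, we have $\ell\le c\|q\|_Y$ in any event. The points counted in (b) satisfy $|q(y)|\le t$. As $q$ is affine, their proportion is at most $ct/\|q\|_Y$, which proves (b).

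*Coordinates in Case E.* Make $A$ the unit ball, so that $\ell\le c$. Let $Y$ be the unit sphere, and use the segments $\{sy:1/2\le s\le3/2\}$. The symmetric difference and Hausdorff metrics induce the same topology on convex bodies [10]. So, by taking $\theta$ small, we have $A_i=T_i(A)$ for $i\in I$, with affine maps $T_i$ as near the identity as we wish. This gives (a).

For (b), write $w_j(T_ix)=\lambda(1-|x|^2)+q(x)$, with $q$ harmonic of degree at most two. On such polynomials $\|\cdot\|_Y$ is a norm. If $\|q\|_Y$ is below a suitable constant, then $|\lambda|\ge1/c$, and $w_j\circ T_i$ has the sign of $\lambda(1-|x|^2)$ outside a shell about $Y$ of volume at most $c\|q\|_Y$. Boundedness of $A_j$ forces $\lambda>0$, so $\ell\le|A_i\Delta A_j|\le c\|q\|_Y$. Again $\ell\le c\|q\|_Y$ in any event.

The directions counted in (b) lie in the image of $\{x\in Y:|q(x)|\le ct\}$ under the uniformly Lipschitz map $x\mapsto T_ix/|T_ix|$. It therefore suffices to show that $|q|\le\xi\|q\|_Y$ on a proportion at most $c\xi^{1/4}$ of $Y$, for $0<\xi<1$.

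Consider a great circle through a point where $|q|$ is maximal. On it, $|q|=|P(e^{i\varphi})|$ for a polynomial $P$ of degree at most four. Where $|q|\le\xi\|q\|_Y$, some root $z$ of $P$ satisfies $|e^{i\varphi}-z|\le\xi^{1/4}(1+|z|)$. This holds on a set of length at most $c\xi^{1/4}$. Integration in geodesic polar coordinates proves (b).

*Conclusion.* Take $t=\ell/(c_1(km)^\nu)$, with $c_1=c_1(d)$ large. By (b), for at least half of $Y$, no $w_j$ with $j\notin I$ vanishes on
$$\bigcup_{i\in I}\big(u_i(y)-t,\ u_i(y)+t\big).$$
Fix such a $y$. In each component of this union, $h$ is constant on the first and on the last subinterval of length $t$. The difference of these two values is, up to a common sign, the sum of the $a_i$ with $u_i(y)$ in that component.

Thus $|\sum_Ia_i|$ is bounded by a sum of at most $2k$ values of $|h|$, taken on disjoint intervals of length $t$. Hölder's inequality and integration over $y$ give
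$$t\,(2k)^{1-p}\Big|\sum_{i\in I}a_i\Big|^p\le c\|h\|^p.$$
Since $k\le m$, this implies (2). ∎

### 4.2. A continuous choice of $n$ sets

Put
$$L=40n,\qquad K=(2+4/\theta+2c_0)L,\qquad r(f)=\|f-M\|.$$

There are continuous functions $\tau_\alpha:L^p\setminus M\to[0,1]$, forming a locally finite family with $\max_\alpha\tau_\alpha=1$, together with networks $h_\alpha=b_\alpha+\sum_{j=1}^na_{\alpha j}\chi_{A_{\alpha j}}\in M$ and numbers $\eta_\alpha>0$, such that
$$\tau_\alpha(f)>0\ \Longrightarrow\ \|f-h_\alpha\|<2r(f)\quad\text{and}\quad(2K\eta_\alpha)^{1/p}\sum_j|a_{\alpha j}|<r(f). \tag{5}$$
Indeed, both inequalities can be arranged at any given $f\notin M$, and they persist nearby. Take a subordinate partition of unity and divide it by its pointwise maximum.

Let $Z_\alpha=\{\emptyset,A_{\alpha1},\dots,A_{\alpha n}\}$. Suppressing $f$ from the notation, define on $G$
$$\delta(A)=\max_\alpha\tau_\alpha\big(\rho(A,Z_\alpha)+\eta_\alpha\big),\qquad \sigma(A)=\min_{A'\in G}\Big(\delta(A')+\frac{\rho(A,A')}{L}\Big).$$
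Both are positive and continuous in $f$. As functions of $A$, $\delta$ is $1$-Lipschitz, $\sigma$ is $(1/L)$-Lipschitz, and $\sigma\le\delta$.

Call a pair $i=(\alpha,j)$ a *label*, and write $A_i=A_{\alpha j}$ and $\sigma_i=\sigma(A_i)$. Put
$$t_i=\min\Big\{\tau_\alpha,\ \Big(4-\frac{\delta(A_i)}{\sigma_i}\Big)_+,\ \Big(\frac{\theta\rho(A_i,\emptyset)}{L\sigma_i}-1\Big)_+\Big\}.$$
A label is *live* if $t_i>0$, and *selected* if $t_i>1/2$. For two labels put
$$e_{ii'}=\min\Big\{1,\Big(5-\frac{\rho(A_i,A_{i'})}{\sigma_i+\sigma_{i'}}\Big)_+\Big\}.$$
The *strength* of a chain of labels $i_0,\dots,i_k$, $k\ge0$, is
$$\prod_{l=0}^k\min\{1,2t_{i_l}\}\ \prod_{l=1}^ke_{i_{l-1}i_l}.$$
Let $\kappa_{ii'}$ be the greatest strength of a chain from $i$ to $i'$. This is a continuous form of single-linkage clustering, modelled on the transitive closure of a fuzzy relation [12]. Erasing a loop does not decrease strength, and locally in $f$ only finitely many labels are live. Hence $\kappa_{ii'}$ is continuous in $f$.

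Fix $f$, and choose $\beta$ with $\tau_\beta=1$. A live label satisfies
$$\rho(A_i,Z_\beta)\le\delta(A_i)<4\sigma_i<\rho(A_i,\emptyset).$$
Assigning it to a nearest $A_{\beta j}$ divides the live labels into at most $n$ groups, with $e_{ii'}=1$ inside each group. The groups are used only in the analysis, and they yield two facts.

First, *selected labels in the same group have identical rows in $(\kappa_{ii'})$*. Indeed, prefixing one of them to a chain starting at the other leaves the strength unchanged.

Second,
$$\kappa_{ii'}>0\ \Longrightarrow\ \rho(A_i,A_{i'})\le L\sigma_i<\theta\rho(A_i,\emptyset). \tag{6}$$
To see this, take a shortest chain of positive strength from $i$ to $i'$. It contains at most two labels from each group, since three would permit a shortcut. Let $R$ be the largest distance from $A_i$ to a set of the chain. There are fewer than $2n$ links, each of length at most $10(\sigma_i+R/L)$. So $R\le L\sigma_i/2+R/2$, which gives (6).

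Fix a defining polynomial for each non-null $A_i$, independently of $f$. For a selected label $i$, align with $A_i$ all the sets $A_{i'}$ having $\kappa_{ii'}>0$, and average their polynomials with weights proportional to $\kappa_{ii'}$. Note that $\kappa_{ii}=1$. By (6) and Lemma 3, the average defines a set $B_i\in G$ with
$$\rho(B_i,A_i)\le c_0L\sigma_i. \tag{7}$$

In Case H the aligned sets differ from $A_i$ by measure less than $|\Omega|/4$. So the alignments are unambiguous and independent of $f$, and the aligned sets are also aligned with one another. It follows that selected labels in one group give the same $B_i$, up to complementation in Case H.

Set $\psi_i(f)=(2t_i-1)\chi_{B_i}$ when $i$ is selected, and $\psi_i(f)=0$ otherwise. These maps are continuous, and
$$V(f):=N+\operatorname{span}\{\psi_i(f)\}\subset M.$$

Let $Z$ consist of $\emptyset$ and the $B_i$ with $i$ selected. We claim that
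$$D(A):=\rho(A,Z)\le K\delta(A)\qquad\text{for all }A\in G. \tag{8}$$
Let $A'$ attain the minimum defining $\sigma(A)$. Then $\rho(A,A')\le L\delta(A)$ and $\delta(A')\le\delta(A)$. The Lipschitz property of $\sigma$ also gives $\sigma(A')=\delta(A')$. Choose $A''\in Z_\beta$ within $\delta(A')$ of $A'$. Then
$$\rho(A,A'')\le2L\delta(A),\qquad(1-1/L)\,\delta(A')\le\sigma(A'')\le\delta(A'')\le2\delta(A').$$
In particular, $\delta(A'')\le3\sigma(A'')$ and $\sigma(A'')\le2\delta(A)$. If $\theta\rho(A'',\emptyset)<2L\sigma(A'')$, then $D(A'')\le4L\delta(A)/\theta$. Otherwise $A''=A_i$ for a label with $t_i=1$, and (7) gives $D(A'')\le2c_0L\delta(A)$. Either way (8) follows.

### 4.3. The error estimate

Fix $f\notin M$ and write $r=r(f)$. Among the indices with $\tau_\alpha>0$, choose one with the largest $\eta_\alpha$. Denote this number by $\eta$ and the corresponding network by $h=b+\sum_{j=1}^na_j\chi_{A_j}$. From now on $i,j$ range over $[n]$.

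Put $\varepsilon=\theta/(4nK)$. Form the complete graph on $[n]$ and one additional vertex, the root. Give the edge $ij$ length $\rho(A_i,A_j)$, and give the edge from $j$ to the root length $\varepsilon D(A_j)$. Take a minimum spanning tree.

Let $\ell_j$ be the length of the edge from $j$ to its parent, let $I_j$ consist of $j$ and its descendants, and put $F_j=\sum_{i\in I_j}a_i$. By minimality, every edge leaving $I_j$ has length at least $\ell_j$. In particular,
$$\ell_j\le\varepsilon D(A_j),\qquad\rho(A_i,A_{i'})\ge\ell_j\quad(i\in I_j,\ i'\in[n]\setminus I_j). \tag{9}$$

If the parent of $j$ is $i\in[n]$, put $P_j=A_i$. If it is the root, let $P_j$ be a member of $Z$ nearest to $A_j$. Working down from the root, we may assume that each $A_j$ is aligned with $P_j$, since this only changes $b$ and the signs of coefficients. With $F_j$ computed after these changes, telescoping gives
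$$h-\sum_{j=1}^nF_j(\chi_{A_j}-\chi_{P_j})\in V(f).$$
Hence
$$\|h-V(f)\|\le\sum_{j=1}^n|F_j|\,\rho(A_j,P_j)^{1/p}. \tag{10}$$

We always have $\rho(A_j,P_j)\le D(A_j)$. So if $D(A_j)\le2K\eta$, the $j$th term of (10) is at most $r$, by (5).

Suppose instead that $D(A_j)>2K\eta$. By (8) and the choice of $\eta$, some $\alpha$ with $\tau_\alpha>0$ satisfies $\rho(A_j,Z_\alpha)\ge D(A_j)/(2K)$. Let $R=\max_{i\in I_j}|A_i\Delta A_j|$. Summing the first inequality of (9) along paths in the tree gives $R\le n\varepsilon(D(A_j)+R)$. Therefore
$$R\le\frac{\theta D(A_j)}{2K}\le\theta\rho(A_j,\emptyset),\qquad\rho(A_i,Z_\alpha)\ge\frac{D(A_j)}{4K}\ge\ell_j\quad(i\in I_j).$$
Also $\ell_j\le D(A_j)\le\rho(A_j,\emptyset)$. Together with (9), these inequalities allow us to apply Lemma 4 to $h-h_\alpha$, with $I=I_j$, $A=A_j$, $\ell=\ell_j$ and $m=2n$. Since $\|h-h_\alpha\|<4r$, we obtain
$$|F_j|\,\ell_j^{1/p}\le c\,(\#I_j)\,n^{(2\nu-1)/p}\,r.$$
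This is trivially true if $\ell_j=0$.

For children of the root, $\rho(A_j,P_j)=\ell_j/\varepsilon\le cn^2\ell_j$, and the sets $I_j$ are disjoint. For all other vertices, $\rho(A_j,P_j)=\ell_j$. Thus (10) yields
$$\|f-V(f)\|\le(2+n)r+c\,n^{(2\nu-1)/p}\big(n^{1+2/p}+n^2\big)r<c\,n^{2+2\nu/p}\,r.$$
Lemma 2, with the constant function $1$ added to the $\psi_i$ in Case H, completes the proof. ∎

## 5. Proof of Theorem 2

The obstruction is a pair of subspaces of $\operatorname{span}_n(G)$ meeting at a small angle. One might hope to pass between them more cheaply by moving the sets. For characteristic functions this is impossible.

Call an $n$-element subset of $G$ a *representation* of $h$ if its span contains $h$.

**Proposition 1.** *Let $G$ be a compact family of characteristic functions, and let a continuous $\Phi$ satisfy (1) for $M=\operatorname{span}_n(G)$. Suppose that $h\in M\setminus\operatorname{span}_{n-1}(G)$ has exactly two representations $\{g_j\}$ and $\{g_j'\}$, with spans $V$ and $V'$. Then*
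$$\|v-(V\cap V')\|\le(C+1)\|v-v'\|\qquad\text{for all }v\in V,\ v'\in V'. \tag{11}$$

**Proof.** Let $P:\mathbb R^n\times G^n\to M$ be the map forming linear combinations. If $P(z_k)\to h$, then $z_k$ converges subsequentially to a point of $P^{-1}(h)$. Indeed, the characteristic functions converge subsequentially, and by Lemma 1 their limits have $h$ in their span. These limits are linearly independent, so Lemma 1 shows that the coefficients converge too.

The finite set $P^{-1}(h)$ consists of the orderings of the two representations. Choose disjoint compact neighborhoods $W,W'$ of these two sets of orderings. By the preceding paragraph, $P(W)\cup P(W')$ is a neighborhood of $h$ in $M$.

For small $\varepsilon>0$, apply $\Phi$ to the segment from $h+\varepsilon v$ to $h+\varepsilon v'$. The endpoints are fixed, and the image stays within $(C+1)\varepsilon\|v-v'\|$ of $h+\varepsilon v$. The image is connected, lies in $P(W)\cup P(W')$, and meets both of these closed sets. So it contains a point $h_\varepsilon$ of their intersection. Along a sequence $\varepsilon\to0$, after reordering,
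$$h_\varepsilon=\sum_ja_{j\varepsilon}g_{j\varepsilon}=\sum_ja'_{j\varepsilon}g'_{j\varepsilon},\qquad g_{j\varepsilon}\to g_j,\quad g'_{j\varepsilon}\to g'_j.$$

Put $u_\varepsilon=\sum a_{j\varepsilon}g_j\in V$ and $u'_\varepsilon=\sum a'_{j\varepsilon}g'_j\in V'$. Both equal $h_\varepsilon$ outside a set $E_\varepsilon$ with $|E_\varepsilon|\to0$. Uniformly on the finite-dimensional space $V+V'$,
$$\|u\|\le(1+o(1))\,\|u\chi_{E_\varepsilon^c}\|.$$
Hence $u_\varepsilon=u_\varepsilon'\in V\cap V'$ for small $\varepsilon$, and
$$\|u_\varepsilon-h-\varepsilon v\|\le(1+o(1))(C+1)\,\varepsilon\|v-v'\|.$$
Since $h\in V\cap V'$, division by $\varepsilon$ gives (11). ∎

We now contradict (11) for every $C$. In both constructions, $0<\eta<1/2$, $e_i=\chi_{E_i}$, and $X=\operatorname{span}\{\chi_{S_3},\dots,\chi_{S_n}\}$, with $X=\{0\}$ if $n=2$.

### 5.1. Half-spaces

Let $\varphi$ be an affine function mapping $\Omega$ onto $[0,3]$. Within $\Omega$, put
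$$E_1=\{\varphi\le1\},\quad E_2=\{1\le\varphi\le1+\eta\},\quad E_3=\{\varphi\ge1+\eta\},\quad S_j=\{\varphi\ge s_j\},$$
with distinct $s_j\in(2,3)$. Let
$$h=e_1-e_3+2\sum_{j=3}^n\chi_{S_j}.$$

This function jumps across $n$ distinct hyperplanes. Any expression for it with at most $n$ half-spaces uses each hyperplane once, and each coefficient is determined by the jump and the choice of side. Replacing $a_j\chi_{A_j}$ by $-a_j\chi_{A_j^c}$ for $j\in J$ subtracts the constant $\sum_Ja_j$. For the coefficients $1,-1,2,\dots,2$, this sum vanishes only for $J=\emptyset$ and $J=\{1,2\}$.

So Proposition 1 applies, with
$$V=\operatorname{span}\{e_1,e_3\}+X,\qquad V'=\operatorname{span}\{e_1+e_2,\ e_2+e_3\}+X,$$
and $V\cap V'=\mathbb R(e_1-e_3)+X$. Take $v=e_1$ and $v'=e_1+e_2$. Then $\|v-v'\|\to0$ as $\eta\to0$, while
$$\|v-(V\cap V')\|^p\ge\min_{a\in\mathbb R}\Big(|1-a|^p|E_1|+|a|^p\,|\{3/2\le\varphi\le2\}|\Big)>0.$$
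The lower bound is independent of $\eta$, which contradicts (11).

### 5.2. Polytopes and convex sets

Choose an origin and a basis $z_1,\dots,z_d$ so that the simplices
$$T[s,t]=\operatorname{conv}\{sz_1,tz_1,z_2,\dots,z_d\},\qquad0\le s<t\le3,$$
lie in the interior of $\Omega$. Put $E_1=T[0,1]$, $E_2=T[1,2]$, $E_3=T[2,2+\eta]$ and $T=T[0,2+\eta]$. Let $S_3,\dots,S_n\subset\Omega$ be full-dimensional simplices, disjoint from one another and from $T[0,3]$. Choose $\lambda_3,\dots,\lambda_n$ so that $1,\lambda_3,\dots,\lambda_n$ are linearly independent over $\mathbb Q$. Set
$$h_0=e_1+2e_2+e_3,\qquad h=h_0+\sum_{j=3}^n\lambda_j\chi_{S_j}.$$
The function $h_0$ has two expressions by simplices:
$$h_0=\chi_{E_1\cup E_2}+\chi_{E_2\cup E_3}=\chi_T+\chi_{E_2}. \tag{12}$$
We show that these give the only expressions for $h$ by at most $n$ convex bodies.

Suppose $h=\sum_{j=1}^ma_j\chi_{A_j}$, with $m\le n$ and convex bodies $A_j$. Let $W$ be the span of the $\chi_{A_j}$. For any $\mathbb Q$-linear map $\pi:\mathbb R\to\mathbb R$, we have $\pi\circ h=\sum\pi(a_j)\chi_{A_j}$. So $W$ contains the $(n-1)$-dimensional space $W_0=\mathbb Rh_0+X$.

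Let $U=T\cup\bigcup S_j$, and suppose that some set, say $A_1$, has $|A_1\setminus U|>0$. Then $W=W_0\oplus\mathbb R\chi_{A_1}$ has dimension $n$. Write $\chi_{A_j}=a\chi_{A_1}+w$ with $w\in W_0$. Evaluation on $A_1\setminus U$ gives $a\in\{0,1\}$, so $w$ takes values in $\{0,\pm1\}$. Since $h_0$ takes both values $1$ and $2$, this forces $w\in X$. Thus $W\subset X+\mathbb R\chi_{A_1}$, contradicting $\dim W=n$.

Each $A_j$ therefore lies in one component of $U$. Each $S_j$ requires at least one body, and $T$ requires at least two. So $m=n$, the $S_j$ themselves occur, and $h_0=a\chi_A+b\chi_B$ for convex bodies with $A\cup B=T$.

The level set $E_1\cup E_3$ is not convex, so $|A\cap B|>0$. If one body contains the other, the larger is $T$ and the smaller is a convex level set, namely $E_2$. Otherwise $a,b,a+b\in\{1,2\}$, so $a=b=1$ and $A\cap B=E_2$. By connectedness, the interior of each of $E_1,E_3$ then lies in just one of $A,B$. These are exactly the alternatives in (12).

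Proposition 1 now applies, with $V\cap V'=W_0$. Take $v=e_1+e_2$ and $v'=e_1+e_2+e_3$. Then $\|v-v'\|\to0$ as $\eta\to0$, whereas
$$\|v-W_0\|^p\ge\min_{a\in\mathbb R}\big(|1-a|^p|E_1|+|1-2a|^p|E_2|\big)>0.$$
This again contradicts (11). ∎

## 6. Proof of Theorem 3

### 6.1. The lower bound

The idea is that subset sums of $n$ numbers cannot exhibit $n+1$ widely separated orders of magnitude.

Let $\Phi$ be continuous and satisfy (1). Put $B=(C+1)|\Omega|^{-1/p}$ and fix $0<\eta<1/(n+2)$. Any $n+1$ vectors in $\{0,\pm1\}^n$ satisfy a nontrivial integer relation. There are finitely many such systems, so the absolute values of the coefficients may be taken to sum to at most some $Q=Q(n)$.

Choose non-null $E_0,\dots,E_n\in G$ successively, so small that $|E_j|\le(\eta/n)|E_{j-1}|$ for $j\ge1$ and that the numbers $H_j=|E_j|^{-1/p}$, with $H_{-1}=0$, satisfy
$$\eta H_j-B>Q\,(H_{j-1}/\eta+B). \tag{13}$$
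The sets $E_j'=E_j\setminus\bigcup_{i>j}E_i$ are disjoint, and $|E_j'|\ge(1-\eta)|E_j|$.

For $x$ in the simplex $\Sigma=\{x\in\mathbb R^{n+1}:x_j\ge0,\ \sum x_j=1\}$, put $f_x=\sum_{j=0}^nx_jH_j\chi_{E_j}$. Then
$$\|f_x-M\|\le\min_jx_j\le\frac1{n+1},\qquad x_jH_j\le f_x\le(x_j+\eta)H_j\ \text{ on }E_j'. \tag{14}$$

Let $\Sigma_j$ be the set of $x$ for which $\Phi(f_x)\notin(\eta H_j,H_j/\eta)$ almost everywhere on $E'_j$. This set is closed. It contains the facet $\{x_j=0\}$, since $\Phi(f_x)=f_x$ there.

The sets $\Sigma_j$ cover $\Sigma$. Otherwise some $\Phi(f_x)$ takes values $y_j\in(\eta H_j,H_j/\eta)$ for all $j$. Its norm is at most $C+1$, so it also takes a value $y_*$ with $|y_*|\le B$. The $n+1$ differences $y_j-y_*$ are $\{0,\pm1\}$-combinations of its $n$ coefficients, and hence satisfy an integer relation as above. The largest index occurring in that relation contradicts (13).

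It follows that the $\Sigma_j$ have a common point. If not, normalizing the vector $(\operatorname{dist}(x,\Sigma_j))_j$ would map $\Sigma$ continuously into $\partial\Sigma$ and each facet into itself. Its restriction to $\partial\Sigma$ would be both null-homotopic and homotopic to the identity.

At a common point $x$, (14) gives $|f_x-\Phi(f_x)|\ge(x_j-\eta)_+H_j$ on $E_j'$. By convexity,
$$\frac{C^p}{(n+1)^p}\ge\|f_x-\Phi(f_x)\|^p\ge(1-\eta)(n+1)\Big(\frac1{n+1}-\eta\Big)^p.$$
Letting $\eta\to0$ gives $C^p\ge n+1$.

### 6.2. Equality on an interval

We use the classical device of equidistributing local errors (see [2]). Let $\Omega=[0,1]$, so that $M$ consists of the step functions with at most $n$ jumps. Fix $\varepsilon>0$. For $f\notin M$, extended by zero, put $r=\|f-M\|$ and
$$J_f(s,t)=\min_{a\in\mathbb R}\int_s^t|f-a|^p+\varepsilon r^p(t-s).$$
This is jointly continuous in $(f,s,t)$, vanishes when $s=t$, and increases strictly with the interval.

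For $e>0$, define $t_0=0$ and $J_f(t_i,t_{i+1})=e$ recursively. Then $t_{n+1}$ is continuous and strictly increasing in $e$, with range $(0,\infty)$. So there is exactly one partition of $[0,1]$ into $n+1$ intervals with a common value $e$ of $J_f$. By uniqueness and compactness, it depends continuously on $f$.

Every member of $M$ is constant on one of these intervals, so $e\le(1+\varepsilon)r^p$. The span $V(f)\subset M$ of their characteristic functions therefore satisfies $\|f-V(f)\|^p<(n+1)(1+\varepsilon)r^p$. Apply Lemma 2 and let $\varepsilon\to0$. ∎

## 7. Discussion

Compactness of $G$ suffices for existence of best approximations. Continuous quasi-best approximation is also sensitive to linear relations in $G$. The relations behind Theorem 2 are
$$\chi_A+\chi_B=\chi_{A\cup B}+\chi_{A\cap B}\qquad\text{and}\qquad\chi_A+\chi_{A^c}=\chi_B+\chi_{B^c}.$$
An output bias makes the second harmless, because a half-space and its complement then generate the same space modulo constants. Lemma 4 says, quantitatively, that half-spaces have no further relations and that ellipsoids in dimension $d\ge2$ have none.

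The continuity in Theorem 1 is that of the input–output function in $L^p$. We make no assertion about continuity of the individual weights, and the construction is not an efficient algorithm.

For $d\ge2$, Theorems 1 and 3 place the finite constants between two powers of $n$, and we have not determined the exact exponents. It also remains open for which sets $E$ the compact families of translates of $E$ considered in [6] have finite constants for every $n$.
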